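# Fritz John Conditions Inside the Duality Gap: A Monomial Count for Semialgebraic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible programs that have a duality gap, with affine cost and constraints over a closed convex semialgebraic set $X\subset\Re^n$. The least constraint violation with which a cost level inside the gap can be reached, at norm at most $R$, decays like a power of $R$. The exponent divides the gap into finitely many *layers*. For each layer we prove a necessary condition of enhanced Fritz John type, in which a product of affine functions plays the role of the multiplier. It follows that if $X$ is described without quantifiers by any number of polynomials of degree at most $d$, then there are at most $N(n,d)=\binom{n+d}{d}-n-1$ layers. For all $n\ge3$ and $d\ge2$, some such program has $N(n-2,d)$ layers. The bound extends additively to convex formulations with auxiliary variables. As an application, we give a set in $\Re^3$, defined by $m$ binary variables and $2m+1$ second-order cone constraints, whose convex hull needs $\Omega(2^m)$ constraints from any fixed finite family of closed convex semialgebraic sets, even if linear constraints and auxiliary variables are free.

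## 1. INTRODUCTION

Our subject is the problem

$$\text{minimize}\ \ f(x)\qquad\text{subject to}\ \ x\in X,\quad g(x)=\big(g_1(x),\ldots,g_r(x)\big)'\le0,\tag{P}$$

where $X\subset\Re^n$ is closed, convex and semialgebraic, and $f$ and $g$ are affine. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $g^+$ is the componentwise positive part of $g$. The primal and dual optimal values are

$$f^*=\inf_{x\in X,\ g(x)\le0}f(x),\qquad q^*=\sup_{\mu\ge0}\ \inf_{x\in X}\big\{f(x)+\mu'g(x)\big\}.$$

We are interested in the case $q^*<f^*<\infty$.

Bertsekas, Ozdaglar and Tseng [BOT04] prove enhanced Fritz John conditions at $f^*$ and, when it is finite, at $q^*$. In these conditions a multiplier comes with a sequence of infeasible points that improves the cost. Both proofs apply a quadratic penalty on expanding bounded subsets of $X$, essentially

$$\min_{x\in X,\ \|x\|\le R}\Big\{f(x)+\frac c2\|g^+(x)\|^2\Big\}.\tag{1.1}$$

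Their paper ends by noting that the speed of expansion is what makes the value tend to $q^*$ rather than to $f^*$. We ask what lies between these two sets of conditions, and how many intermediate regimes a convex program can have.

For example, let $x=(\rho,t,v)$, $f(x)=-v$, $g(x)=t$, and

$$X=\big\{(\rho,t,v)\ge0\ \big|\ v\le\rho^{2/3}t^{1/3},\ \ v\le1+\rho^{1/2}t^{1/2},\ \ v\le2\big\}.$$

Then $f^*=0$ and $q^*=-2$. At norm at most $R$, a cost in $(-1,0)$ requires a violation of order $R^{-2}$, while a cost in $(-2,-1)$ requires one of order $R^{-1}$. We call these two intervals *layers*. With $c=R^\beta$, the value (1.1) tends to $-2$, $-1$ or $0$ according as $0<\beta<2$, $2<\beta<4$ or $\beta>4$. There is only one constraint, so the direction of a multiplier cannot tell the layers apart.

Quantifier elimination shows that the layers are finite in number, but gives only bounds exponential in $n$. We show that convexity makes the number polynomial in $n$ for fixed degree. Let

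$$N(n,d)=\binom{n+d}{d}-n-1$$

be the number of monomials of degree $2,\ldots,d$ in $n$ variables. Our results are as follows.

(a) If $X$ has a quantifier-free description by polynomials of degree at most $d$, there are at most $N(n,d)$ layers, regardless of the number of polynomials. This is sharp up to replacing $n$ by $n-2$.

(b) Suppose that $X$ is an affine image of a closed convex set whose nonlinear defining polynomials come in blocks, with block $i$ having degree $d_i$ in $n_i$ linear forms. Then there are at most $\sum_iN(n_i,d_i)$ layers. An additional semidefinite or hyperbolic constraint, of any degree, adds only the number of independent linear forms on which it depends.

(c) Layers therefore obstruct small convex formulations. We obtain an explicit exponential lower bound in dimension three, valid for every fixed finite family of closed convex semialgebraic constraints.

The closest work on the inside of a duality gap is by Tsuchiya, Lourenço, Muramatsu and Okuno [TLM19], [TLM23]. They perturb a primal-dual pair of semidefinite programs at proportional rates. They show that the limiting values fill the gap when both singularity degrees are one, and that this can fail for singularity degree two. Here we allow all power-law rates and all convex semialgebraic sets, and count the resulting regimes.

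Concerning (c), the known general algebraic lower bounds on lifts are at best logarithmic in the degree of the set [GPT13], [FaS18]. Stronger bounds are known for polytopes of growing dimension [LRS15] and, by counting, for unspecified members of large families [AKW18]. Saunderson [Sau20, Sec. 5] asks for general techniques that bound the number of factors in a lift over a product of cones. Our count is such a technique for semialgebraic factors of bounded dimension and degree.

The proof uses initial forms, as in the Newton polygon method, and a dimension count in the spirit of facial reduction [BoW81]. Its main point is that concavity forces the slope of a certain edge of a Newton polytope to have nonnegative entries. A difference of two exponent vectors is then the exponent vector of a monomial.

Section 2 defines the layers and relates them to (1.1). Section 3 contains three lemmas on dilations. Section 4 proves the necessary condition and the count. Section 5 treats sharpness and lifts.

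## 2. LAYERS OF THE DUALITY GAP

The following assumption is in force whenever we speak of layers.

**Assumption 2.1:** The set $X$ is closed, convex and semialgebraic, $f$ and $g$ are affine, and $-\infty\le q^*<f^*<\infty$.

Closed convex semialgebraic functions $f$ and $g_j$ are covered by passing to the set $\{(x,u,w)\mid x\in X,\ g(x)\le u,\ f(x)\le w\}$, with cost $w$ and constraint $u\le0$.

We use the following standard facts [BCR98]. First-order definitions preserve semialgebraicity, and semialgebraic selections exist. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. A semialgebraic function of $R$ is either eventually zero or asymptotic to $cR^\gamma$, with $c\ne0$ and $\gamma$ rational.

We also use [BOT04, Lemma 3.1]: for a feasible convex problem, the values $f^\delta=\inf\{f(x)\mid x\in X,\ g_j(x)\le\delta\ \forall j\}$ satisfy $f^\delta\le q^*$ for $\delta>0$, and $f^\delta\to q^*$ as $\delta\downarrow0$.

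Define the least violation at level $w$ and radius $R$ by

$$e(w,R)=\min\big\{\|g^+(x)\|\ \big|\ x\in X,\ \|x\|\le R,\ f(x)\le w\big\},\tag{2.1}$$

with value $\infty$ if the set is empty.

**Proposition 2.1:** Let Assumption 2.1 hold.

(a) For each $w\in(q^*,f^*)$ there are $\kappa(w)>0$ and a rational $\alpha(w)>0$ such that $e(w,R)\sim\kappa(w)R^{-\alpha(w)}$ as $R\to\infty$.

(b) The function $\alpha$ is nondecreasing and takes finitely many values.

(c) For each $w\in(q^*,f^*)$ there are a unit vector $\mu\ge0$ with $\inf_{x\in X}\mu'g(x)=0$ and minimizers $x^R$ in (2.1) with $g^+(x^R)/\|g^+(x^R)\|\to\mu$.

**Proof:** (a) We have $e(w,R)>0$ by compactness, since $w<f^*$. We have $e(w,R)\to0$, since $f^\delta<w$ for all $\delta>0$. Finally, $e$ is semialgebraic.

(b) Monotonicity holds because $e$ is nonincreasing in $w$. The graph of $e$ satisfies a nontrivial polynomial equation $\sum c_{ij}(w)R^ie^j=0$. For all but finitely many $w$, some $c_{ij}(w)$ is nonzero, and then two terms must have the same order in $R$. Hence $\alpha(w)$ is one of finitely many ratios $(i_1-i_2)/(j_1-j_2)$.

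(c) Select $x^R$ semialgebraically, so that the limit $\mu$ exists. Optimality gives $g^+(x^R)'g(x)\ge\|g^+(x^R)\|^2$ for every $x$ admissible in (2.1). Hence $\mu'g(x)\ge0$ whenever $x\in X$ and $f(x)\le w$.

Now let $x\in X$ be arbitrary. Take $\tilde w\in(q^*,w)$ and $\tilde x^k\in X$ with $f(\tilde x^k)\le\tilde w$ and $g^+(\tilde x^k)\to0$. For a small fixed $\delta>0$, the points $\delta x+(1-\delta)\tilde x^k$ have cost at most $w$, so $0\le\delta\mu'g(x)+\|g^+(\tilde x^k)\|$. Thus $\mu'g\ge0$ on $X$, with equality at feasible points. **Q.E.D.**

By (c), every level has a degenerate Fritz John multiplier $(0,\mu)$ aligned with its least violations. By (b), there is a unique subdivision

$$q^*=w_0<w_1<\cdots<w_L=f^*$$

such that $\alpha$ has a constant value $\alpha_i$ on $(w_{i-1},w_i)$ and $\alpha_1<\cdots<\alpha_L$. These open intervals are the *layers*, and the $\alpha_i$ are their *exponents*. Put $\alpha_0=0$ and $\alpha_{L+1}=\infty$.

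**Proposition 2.2: (Limits of the Penalty Construction)** Let Assumption 2.1 hold, let $0\le i\le L$, and let $2\alpha_i<\beta<2\alpha_{i+1}$. With $c=R^\beta$, the value (1.1) tends to $w_i$ as $R\to\infty$.

**Proof:** For $w>w_i$ we have $ce(w,R)^2\to0$, so the upper limit is at most $w$.

For $w<w_i$ we have $ce(w,R)^2\to\infty$. When $i=0$, this is because $f^\delta>w$ for some $\delta>0$. Fix a feasible $\bar x$ and put $b=f(\bar x)-w>0$. Let $x$ be admissible in (1.1) with $f(x)<w$, and put $\delta=b/(f(\bar x)-f(x))\in(0,1)$. The point $\delta x+(1-\delta)\bar x$ has cost $w$, so $\|g^+(x)\|\ge e(w,R)/\delta$ once $R\ge\|\bar x\|$. As soon as $ce(w,R)^2\ge2b$, the penalized cost of $x$ is at least $f(\bar x)-b/\delta+b/\delta^2\ge w$. So the lower limit is at least $w$. **Q.E.D.**

## 3. CONVEX SETS INVARIANT UNDER A DILATION

A *dilation* of a finite-dimensional space $W$ is a family of linear maps $D_\lambda$, $\lambda>0$, which in some basis multiplies the $j$th coordinate by $\lambda^{\omega_j}$, with $\omega_j$ rational. A nonzero vector $b$ is *pure of weight* $\omega$ if $D_\lambda b=\lambda^\omega b$. A nonzero linear form $\ell$ is pure of weight $\omega$ if $\ell\circ D_\lambda=\lambda^\omega\ell$. We write $W_0$ for the fixed subspace, and $\pi$ for the projection onto $W_0$ along the other weight spaces. A set is *invariant* if every $D_\lambda$ maps it onto itself.

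If a nonzero vector $z$ lies in a closed invariant cone, then so do its components of largest and of smallest weight. Indeed, each is a limit of $\lambda^{-\omega}D_\lambda z$.

The first lemma supplies the dilation that we will use.

**Lemma 3.1:** Let $|\cdot|_R$, $R\ge1$, be norms on the dual of $W$, with $|\ell|_R$ semialgebraic in $(\ell,R)$. Suppose that $|\ell|_R\le c|\ell|_{2R}$ for a constant $c$. Then there are a basis $\zeta_j$ of linear forms, rationals $\omega_j$, and a constant $c_1$ such that, for all vectors $a$ and all large $R$,

$$c_1^{-1}\|a\|\le\Big|\sum_ja_jR^{-\omega_j}\zeta_j\Big|_R\le c_1\|a\|.$$

**Proof:** Call the growth exponent of $|\ell|_R$ the order of $\ell$. The forms of order at most $\omega$, together with $0$, form a subspace. Choose a basis $\zeta_j$ adapted to this chain of subspaces, and let $\omega_j$ be the orders. Every nontrivial combination of the basis elements of order $\omega$ then has order exactly $\omega$. The upper bound follows from the triangle inequality.

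If the lower bound fails, the minimum over unit vectors $a$ tends to $0$, and a semialgebraic selection of minimizers converges to a unit vector $a$. By the upper bound, $\ell(R)=\sum_ja_jR^{-\omega_j}\zeta_j$ satisfies $|\ell(R)|_R\to0$. Hence $|\ell(2^iR)|_R\to0$ for each fixed $i\ge0$. Grouping equal orders, we have

$$\ell(2^iR)=\sum_\omega2^{-i\omega}R^{-\omega}\ell_\omega,\qquad\ell_\omega=\sum_{\omega_j=\omega}a_j\zeta_j.$$

Inverting a Vandermonde matrix gives $R^{-\omega}|\ell_\omega|_R\to0$ for every $\omega$. But some $\ell_\omega$ is nonzero, and it has order $\omega$. This is a contradiction. **Q.E.D.**

The next lemma is the main step of the paper.

**Lemma 3.2:** Let $Y\subset W$ be an invariant closed convex semialgebraic set that contains $0$ and has nonempty interior. Let $\mathcal P$ be a finite set of nonzero polynomials whose zero sets cover the boundary of $Y$. If $\pi Y\not\subset Y$, there are $p\in\mathcal P$ and a list of between $2$ and $\deg p$ pure vectors, with repetitions allowed, such that:

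(i) Their weights are nonzero and sum to $0$.

(ii) The derivative of $p$ along each of them is not identically zero.

**Proof:** *Step 1: A concave function on the boundary.* Choose $z^0\in\operatorname{int}Y$ such that $u=\pi z^0\notin Y$ and $p(z^0)\ne0$ for all $p\in\mathcal P$. Let $v_0=\max\{v\mid vu\in Y\}$, so that $0\le v_0<1$. Put $V=\ker\pi$ and

$$G=\big\{(v,z)\in\Re\times V\ \big|\ (v_0+v)u+z\in Y\big\}.$$

This closed convex set contains $(0,0)$ and has the interior point $(1-v_0,z^0-u)$. It contains no point $(v,0)$ with $v>0$, so $(1,0)$ is not a direction of recession.

Let $\Omega\subset V$ be the projection of $\operatorname{int}G\cap\{v>0\}$. It is open, convex and invariant, and $\sigma\Omega\subset\Omega$ for $0<\sigma\le1$. On $\Omega$, the function

$$\Gamma(z)=\max\{v\mid(v,z)\in G\}$$

is finite, positive, concave and semialgebraic, and $\Gamma\circ D_\lambda=\Gamma$.

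Moreover $\Gamma(\sigma z)\to0$ as $\sigma\downarrow0$. Otherwise $\Gamma(\sigma z)\ge\delta>0$ along a sequence, and shrinking the points $(\Gamma(\sigma z),\sigma z)$ toward the origin would give $(\delta,0)\in G$ in the limit.

To each $p\in\mathcal P$ associate the polynomial $P(v,z)=p\big((v_0+v)u+z\big)$, which is nonzero by the choice of $z^0$. At every point $(\Gamma(z),z)$, at least one of these polynomials vanishes.

*Step 2: Successive leading terms.* Let $O_0$ be the open convex cone of positive multiples of points of $\Omega$. For $z\in O_0$ we have

$$\Gamma(\sigma z)\sim\sigma^{\gamma_0}\chi_0(z)\quad\text{as }\sigma\downarrow0,$$

with $\gamma_0>0$ rational and $\chi_0(z)>0$.

The exponent does not depend on $z$. Indeed, given $z,\tilde z\in O_0$, we can write $\tilde z=\delta z+(1-\delta)\check z$ with $\check z\in O_0$ and $\delta\in(0,1)$. Then $\Gamma(\sigma\tilde z)\ge\delta\Gamma(\sigma z)$ for small $\sigma$, and the roles of $z$ and $\tilde z$ can be exchanged. Thus $\chi_0$ is concave and semialgebraic, and $\chi_0(cD_\lambda z)=c^{\gamma_0}\chi_0(z)$ for $c>0$.

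Let $h=\dim V$. We construct a basis $b_1,\ldots,b_h$ of $V$ of pure vectors, with weights $\eta_1,\ldots,\eta_h$. Along with it, we construct positive concave semialgebraic functions $\chi_j$ on $O_j=O_0+V_j$, where $V_j=\operatorname{span}\{b_1,\ldots,b_j\}$. Each $\chi_j$ will be unchanged by translations in $V_j$.

Given stage $j-1$, take a point of $O_{j-1}\setminus V_{j-1}$ and delete those of its pure components that lie in $V_{j-1}$. The result is still in $O_{j-1}$. Let $b_j$ be its component of largest weight, so that $b_j\in\operatorname{cl}O_{j-1}\setminus V_{j-1}$.

For $z\in O_j$, the function $\tau\mapsto\chi_{j-1}(z+\tau b_j)$ is positive and concave on a half-line extending to $+\infty$, and is therefore nondecreasing. Hence

$$\chi_{j-1}(z+\tau b_j)\sim\tau^{\gamma_j}\chi_j(z)\quad\text{as }\tau\to\infty,\qquad\gamma_j\ge0.\tag{3.1}$$

The rational exponent $\gamma_j$ is independent of $z$, by the argument just given. So (3.1) defines a function $\chi_j$ with the required properties. By induction,

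$$\chi_j(cD_\lambda z)=c^{\,\gamma_0-\gamma_1-\cdots-\gamma_j}\,\lambda^{-\gamma_1\eta_1-\cdots-\gamma_j\eta_j}\,\chi_j(z).$$

Since $\chi_h$ is a positive constant, the vector $\gamma=(\gamma_1,\ldots,\gamma_h)$ satisfies

$$\gamma\ge0,\qquad\sum_{j=1}^h\gamma_j=\gamma_0>0,\qquad\sum_{j=1}^h\gamma_j\eta_j=0.\tag{3.2}$$

*Step 3: The polynomial relation.* Write $z=\sum_j\zeta_jb_j$ and expand each $P$ in monomials $v^a\zeta^\nu$. Let $P_0$ be the sum of the terms of $P$ that minimize $a\gamma_0+|\nu|$, where $|\nu|=\sum_j\nu_j$. For $j\ge1$, obtain $P_j$ from $P_{j-1}$ by keeping the terms that maximize $a\gamma_j+\nu_j$ and then setting $\zeta_j=1$. Distinct retained terms remain distinct, because among them $a$ determines $\nu_j$. So every $P_j$ is nonzero.

The polynomial $P_0$ is the leading coefficient of $P(\sigma^{\gamma_0}v,\sigma z)$ as $\sigma\downarrow0$. Likewise, $P_j$ is the leading coefficient of $P_{j-1}(\tau^{\gamma_j}v,z+\tau b_j)$ as $\tau\to\infty$. Since $\mathcal P$ is finite, we can take each limit along a sequence on which the same polynomial vanishes. By induction, for every $j$ and every $z\in O_j$, one of the polynomials $P_j$ vanishes at $(\chi_j(z),z)$.

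In particular, for some $p\in\mathcal P$, the univariate polynomial $P_h(v)$ has a positive root. It therefore has at least two terms. These come from terms $v^a\zeta^\nu$ and $v^{\tilde a}\zeta^{\tilde\nu}$ of $P$ with $a>\tilde a$ and $a\gamma+\nu=\tilde a\gamma+\tilde\nu$. By (3.2),

$$\tilde\nu-\nu=(a-\tilde a)\gamma$$

is a nonzero vector of nonnegative integers. Its entries sum to at most $|\tilde\nu|\le\deg p$.

List each $b_j$ exactly $\tilde\nu_j-\nu_j$ times. The weights are nonzero because $b_j\in V$, and they sum to $0$ by (3.2). So the list has at least two members. Each listed $b_j$ has $\tilde\nu_j>0$, so $P$ depends on $\zeta_j$, which gives (ii). **Q.E.D.**

For hyperbolic constraints we use a substitute for Lemma 3.2 that does not involve the degree. A homogeneous polynomial $p$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and $\tau\mapsto p(\tau e-z)$ has only real roots for every $z$. Its *hyperbolicity cone* $K$ consists of the points $z$ for which all these roots are nonnegative. Products of positive semidefinite cones and second-order cones are examples. We use three known facts.

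(H1) The cone $K$ is closed and convex. Its interior consists of the points whose roots are all positive, and any interior point can replace $e$ [Gar59].

(H2) Every face $F$ of $K$ is a hyperbolicity cone in its span, and there is a constant $c$ with $\operatorname{dist}(z,F)\le c\operatorname{dist}(z,K)$ for all $z\in\operatorname{span}F$ [LRS24, Cor. 3.4 and Th. 1.1].

(H3) For $b\in K$, the tangent cone $\operatorname{cl}(K+\Re b)$ is a hyperbolicity cone [SaC23].

**Lemma 3.3:** Let $K\subset W$ be an invariant hyperbolicity cone. If $K\cap W_0$ spans $W_0$, then $\pi K\subset K$.

**Proof:** We use induction on the codimension of $K\cap(-K)$.

Suppose first that $-b\in K$ for every pure $b\in K$ of nonzero weight. From any $z\in K$ we can then remove the components of nonzero weight one at a time, taking one of extreme weight each time, without leaving $K$. So $\pi z\in K$.

Otherwise, choose a pure $b\in K$ of weight $\omega\ne0$ with $-b\notin K$. By (H3), the induction hypothesis applies to $\tilde K=\operatorname{cl}(K+\Re b)$, and gives $\pi K\subset\tilde K\cap W_0$. It remains to show that every $u\in\tilde K\cap W_0$ lies in $K$.

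Take $a$ in the relative interior of $K\cap W_0$, and let $F$ be the face of $K$ that has $a+b$ in its relative interior. Then $F$ contains $b$ and $K\cap W_0$, so $u+\tau b\in\operatorname{span}F$. As $\tau\to\infty$, we have $\operatorname{dist}(u+\tau b,K)\to0$, and hence $\operatorname{dist}(u+\tau b,F)\to0$ by (H2). For each $\delta>0$, it follows that $u+\tau b+\delta(a+b)\in F$ when $\tau$ is large. Applying $D_\lambda$ with $\lambda^\omega\to0$ gives $u+\delta a\in K$. Now let $\delta\downarrow0$. **Q.E.D.**

## 4. ENHANCED FRITZ JOHN CONDITIONS FOR A LAYER

**Definition 4.1:** A *representation* of $X$ is an expression $X=\xi(Z)$, $Z=C\cap H$, where $\xi$ is an affine map on a Euclidean space of any finite dimension, and:

(i) The set $C$ is closed and convex. It is a finite Boolean combination of affine inequalities and of inequalities $p(A_iz)\ge0$. Here $A_1,\ldots,A_m$ are linear maps, and any number of polynomials $p$ of degree at most $d_i$, where $d_i\ge1$, may be used with $A_i$.

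(ii) $H=\{z\mid A_0z+a\in K\}$, where $A_0$ is linear and $K$ is a hyperbolicity cone. This constraint may be absent, in which case $A_0=0$.

Let $E_i$ be the space of linear forms spanned by the rows of $A_i$, and let $n_i=\dim E_i$. The *size* of the representation is

$$n_0+\sum_{i=1}^mN(n_i,d_i).$$

Fix a representation and a point $\bar z\in Z$ such that $\xi(\bar z)$ is feasible. We abbreviate $f(\xi(z))$ and $g(\xi(z))$ by $f(z)$ and $g(z)$. For a positive integer $M$, put

$$\varrho(z)=\max\big\{1,\ \|\xi(z)\|,\ \|z\|^{1/M}\big\}.$$

When there are no auxiliary variables, this is simply $\max\{1,\|x\|\}$.

**Proposition 4.1: (Enhanced Fritz John Conditions for a Layer)** Let Assumption 2.1 hold, and let $w$ lie in a layer with exponent $\alpha$. For every sufficiently large $M$, there is a polynomial $y$ of one of the forms

$$y(z)=\ell(z-\bar z),\qquad\ell\in E_0,$$

$$y(z)=\prod_{j=1}^{\nu}\ell_j(z-\bar z),\qquad\ell_1,\ldots,\ell_\nu\in E_i,\quad2\le\nu\le d_i\quad\text{for some }i\ge1,$$

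that satisfies the following conditions.

(i) If $\{z^k\}\subset Z$ has bounded cost and $\varrho(z^k)^\alpha\|g^+(z^k)\|\to0$, then $y(z^k)\to0$. In particular, $y$ vanishes at all feasible points.

(ii) There is a sequence $\{z^k\}\subset Z$ with bounded cost such that

$$f(z^k)<w,\qquad g^+(z^k)\to0,\qquad\sup_k\varrho(z^k)^\alpha\|g^+(z^k)\|<\infty,\qquad y(z^k)\to1.$$

Thus $y=0$ is an implied constraint, which holds asymptotically at every finer scale of violation. Condition (ii) is the counterpart of the complementarity violation condition of [BOT04]: this constraint is violated by a cost-improving sequence at the scale of the layer.

**Proof:** Translations leave $\alpha$ and $\kappa$ unchanged, and change $\varrho$ by bounded factors. We may therefore assume that $\bar z=0$ and that $\xi$ and $f$ are linear. Then $g(0)\le0$ and $w<0$.

*Step 1: A family of compact sets.* Choose $\tilde w<w$ in the same layer. Add variables $t_1,t_2,t_3$, and add to $C$ the polyhedral constraints

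$$|f(z)|\le|\tilde w|,\qquad\|\xi(z)\|_\infty\le t_1,\qquad\|g^+(z)\|_\infty\le t_2,\qquad\|z\|_\infty\le t_3.$$

Let $\tilde Z$ be the resulting intersection with $H$. We work in the span $W$ of $\tilde Z$, restrict all sets and functions to $W$, and keep the names $C$, $H$ and $E_i$. Then $\tilde Z$ contains $0$ and has nonempty interior.

With $(a_1,a_2,a_3)=(1,-\alpha,M)$, define the compact convex sets

$$Z_R(s)=\big\{z\in\tilde Z\ \big|\ t_j\le sR^{a_j},\ j=1,2,3\big\},\qquad s>0.$$

We claim that there are $s_0,s_1>0$ such that, for all large $R$,

$$\min_{Z_R(s_0)}f>w,\qquad\min_{Z_R(s_1)}f\le\tilde w.\tag{4.1}$$

A point of $Z_R(s)$ with cost at most $w$ gives $e(w,\sqrt n\,sR)\le\sqrt r\,sR^{-\alpha}$. This is impossible for large $R$ if $\sqrt r\,s(\sqrt n\,s)^\alpha<\kappa(w)$, which proves the first relation.

For the second, select minimizers for $e(\tilde w,R)$ semialgebraically, and shrink them toward $0$ until their cost is $\tilde w$. Their preimages of least norm in $Z$ form a semialgebraic curve, which has norm $O(R^M)$ for all large $M$. Since $\alpha(\tilde w)=\alpha$, the claim follows.

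*Step 2: Rescaling.* For $0<\delta\le1$ we have $\delta Z_R(s)\subset Z_R(\delta s)$. Also $Z_R(1)\subset Z_{2R}(2^\alpha)$. Each $Z_R(1)$ contains a neighborhood of $0$ relative to $\tilde Z$, and so spans $W$. Lemma 3.1 therefore applies to the norms $|\ell|_R=\max_{Z_R(1)}|\ell|$. Let $D_\lambda$ be the dilation with the resulting coordinates and weights.

For a nonzero polynomial $p$, let $\hat p$ be the sum of its terms of largest weight $\omega(p)$. Then $R^{-\omega(p)}p\circ D_R\to\hat p$ locally uniformly. On $Z_R(1)$ we have $|f|\le|\tilde w|$ and $0\le t_j\le R^{a_j}$, so the limits

$$f_\infty=\lim_{R\to\infty}f\circ D_R,\qquad t_{j,\infty}=\lim_{R\to\infty}R^{-a_j}t_j\circ D_R$$

exist. Each is either zero or pure, of weight $0$ and $a_j$, respectively.

The convex sets $D_R^{-1}C$, $D_R^{-1}H$ and $D_R^{-1}Z_R(s)$ converge in the Painlevé–Kuratowski sense, because their distances from any point are bounded semialgebraic functions of $R$. Call the limits $\hat C$, $\hat H$ and $B(s)$. They are closed, convex and semialgebraic, and they contain $0$. The first two are invariant, since $D_\lambda D_R^{-1}=D_{R/\lambda}^{-1}$.

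By Lemma 3.1, the sets $D_R^{-1}Z_R(s)$ are uniformly bounded for fixed $s$, and $B(1)$ spans $W$. Hence $\hat Z=\hat C\cap\hat H$, which contains $B(1)$, has nonempty interior. Moreover,

$$B(s)=\big\{z\in\hat Z\ \big|\ t_{j,\infty}(z)\le s,\ j=1,2,3\big\}.$$

The inclusion from left to right is immediate. For the converse, the interior points of $\hat Z$ with all $t_{j,\infty}<s$ are dense in the right-hand side. Such points eventually lie in $D_R^{-1}Z_R(s)$, because an interior point of a limit of convex sets is eventually interior to those sets [RoW98, Prop. 4.15].

The set $S=\bigcap_{s>0}B(s)$ is bounded and invariant, so it lies in $W_0$. Each $t_{j,\infty}$ vanishes on $W_0$, since $a_j\ne0$. Therefore

$$S=\hat Z\cap W_0.$$

By (4.1), $f_\infty\ge w$ on $S$, while $f_\infty\le\tilde w$ somewhere in $\hat Z$. Since $f_\infty\circ\pi=f_\infty$, we have $\pi\hat Z\not\subset\hat Z$. Hence

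$$\pi\hat C\not\subset\hat C\qquad\text{or}\qquad\pi\hat H\not\subset\hat H.\tag{4.2}$$

*Step 3: Construction of $y$.* We find $y$ of the required form such that

$$y\circ D_R\to\hat y,\qquad\hat y\not\equiv0,\qquad\hat y=0\ \text{on }S.\tag{4.3}$$

Order the coordinates by decreasing weight, and choose an echelon basis $\{\ell_{ij}\}_j$ of each $E_i$. For each $i$, the pure forms $\hat\ell_{ij}$ are linearly independent. So if $p$ is a nonzero polynomial in the $\ell_{ij}$, then $\hat p$ is a polynomial in the $\hat\ell_{ij}$, of no larger degree.

Suppose that the first alternative in (4.2) holds. Consider the polynomials $p$ in the description of $C$ that do not vanish identically on $W$. If all the corresponding $\hat p$ are nonzero at a point, then all the $p\circ D_R$ have fixed signs on a ball around that point, for all large $R$. The point is then not on the boundary of $\hat C$. So Lemma 3.2 applies to $\hat C$ and these polynomials $\hat p$.

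The polynomial supplied by the lemma has degree at least $2$, so it comes from some block $i\ge1$. By part (ii) of the lemma, for each listed vector some $\hat\ell_{ij}$ is nonzero on that vector, and hence has the same weight. Let $y$ be the product of the corresponding forms $\ell_{ij}$. The weights sum to $0$, so $y\circ D_R$ converges to the product of the $\hat\ell_{ij}$. The weights are nonzero, so this product vanishes on $W_0$. This proves (4.3).

Suppose now that the second alternative holds. The cone

$$K_H=\{(z_0,z)\in\Re\times W\mid A_0z+z_0a\in K\}$$

has nonempty interior. Let $F$ be the smallest face of $K$ containing its image. The range of the map $(z_0,z)\mapsto A_0z+z_0a$ lies in the span of $F$ and meets the relative interior of $F$. By (H1) and (H2), $K_H$ is the hyperbolicity cone of a polynomial $p$.

Give $z_0$ weight $0$, and choose $e\in\{1\}\times\operatorname{int}\hat H$ with $\hat p(e)\ne0$. For large $R$, the polynomial $p\circ D_R$ is hyperbolic with respect to $e$. By continuity of roots, so is $\hat p$, and its cone $\hat K$ is the limit of $D_R^{-1}K_H$. Thus $\hat K$ is invariant. Since $e\in\operatorname{int}\hat K$, we also have $\hat H=\{z\mid(1,z)\in\hat K\}$.

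By Lemma 3.3, applied in $\Re\times W$, the set $\hat H\cap W_0$ does not span $W_0$. So some pure form $\hat y$ of weight $0$ vanishes on it, and in particular on $S$.

Let $Q$ be the common kernel of the forms $\hat\ell_{0j}$. It is the limit of the subspaces $D_R^{-1}\ker A_0\subset D_R^{-1}H$, so $Q\subset\hat H$. Also $\pi Q\subset Q$, so $\hat y=\hat y\circ\pi$ vanishes on $Q$. Hence $\hat y$ is a combination of those $\hat\ell_{0j}$ that have weight $0$. The same combination $y$ of the $\ell_{0j}$ satisfies (4.3).

*Step 4: Verification.* Let $\{z^k\}$ be as in (i). Choose $\lambda_k\to\infty$ such that $\lambda_k^\alpha\varrho(z^k)^\alpha\|g^+(z^k)\|\to0$, and put $R_k=\lambda_k\varrho(z^k)$. Fix $\delta\in(0,1]$ with $|f(\delta z^k)|\le|\tilde w|$ for all $k$. Extend $\delta z^k$ by the least admissible $t_1,t_2,t_3$ to a point $\tilde z^k\in\tilde Z$.

For each $s>0$, we eventually have $\tilde z^k\in Z_{R_k}(s)$. So the sequence $D_{R_k}^{-1}\tilde z^k$ is bounded, and its cluster points lie in $S$. By (4.3), $y(\delta z^k)\to0$. Since $y$ is a homogeneous polynomial, (i) follows.

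For (ii), choose $z\in\operatorname{int}\hat Z$ with $f_\infty(z)<w$ and $\hat y(z)\ne0$, and scale $y$ so that $\hat y(z)=1$. For some $s$ and all large $k$, we have $D_kz\in Z_k(s)$. These points, with the three added coordinates deleted, satisfy (ii). **Q.E.D.**

**Proposition 4.2: (Number of Layers)** Under Assumption 2.1, the number $L$ of layers is at most the size of any representation of $X$:

$$L\le n_0+\sum_{i=1}^mN(n_i,d_i).$$

In particular, if $X\subset\Re^n$ is a finite Boolean combination of polynomial inequalities of degree at most $d$, then $L\le N(n,d)$.

**Proof:** Choose a level in each layer, and one $M$ that is large enough for all of them. Prop. 4.1 gives polynomials $y_1,\ldots,y_L$.

Let $\{z^k\}$ be the sequence of condition (ii) for layer $i$. Then $\|\xi(z^k)\|\to\infty$, since a cluster point of $\xi(z^k)$ would be feasible with cost below $f^*$. For $j<i$ we have $\alpha_j<\alpha_i$, so $\varrho(z^k)^{\alpha_j}\|g^+(z^k)\|\to0$, and condition (i) gives $y_j(z^k)\to0$. On the other hand, $y_i(z^k)\to1$. Hence $y_1,\ldots,y_L$ are linearly independent.

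As functions of $z-\bar z$, they all lie in the span of $E_0$ and of the monomials of degree $2,\ldots,d_i$ in a basis of $E_i$, $i=1,\ldots,m$. The dimension of this span is at most the size of the representation. **Q.E.D.**

## 5. SHARPNESS AND LOWER BOUNDS FOR LIFTS

All our examples come from one construction. For $\rho,t\ge0$, write $G_\theta=\rho^{1-\theta}t^\theta$. Given rationals $0<\theta_0<\cdots<\theta_{L-1}<1$, define

$$T=\bigcup_{j=0}^{L-1}\big\{(\rho,t,v)\ge0\ \big|\ t\le\rho,\ \ v\le j+1,\ \ v\le G_{\theta_j}\big\},$$

$$U=\big\{(\rho,t,v)\ge0\ \big|\ v\le L,\ \ v\le j+G_{\theta_j}\ \text{ for }j=0,\ldots,L-1\big\}.$$

The set $U$ is closed and convex. It contains $T$, because $G_\theta$ is nonincreasing in $\theta$ when $t\le\rho$.

**Lemma 5.1:** Let $X$ be closed, convex and semialgebraic, with $T\subset X\subset U$. The problem of minimizing $-v$ over $X$ subject to $t\le0$ has exactly $L$ layers.

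**Proof:** In $U$, the equation $t=0$ forces $v=0$, so $f^*=0$. We have $v\le L$ on $U$, and $T$ contains points with $v=L$ and $t$ arbitrarily small. So $q^*=-L$.

Let $\bar v\in(j,j+1)$ and $\alpha=(1-\theta_j)/\theta_j$. A point of $U$ with $v\ge\bar v$ and $\rho\le R$ has $t\ge(\bar v-j)^{1/\theta_j}R^{-\alpha}$. For large $R$, the set $T$ contains the point $\big(R/2,\ \bar v^{1/\theta_j}(R/2)^{-\alpha},\ \bar v\big)$, whose norm is at most $R$. So the level $-\bar v$ has exponent $\alpha$, and these exponents differ for different $j$. **Q.E.D.**

**Proposition 5.1: (Sharpness)**

(a) For $n\ge3$ and $d\ge2$, there is a problem satisfying Assumption 2.1, with $X\subset\Re^n$ a Boolean combination of inequalities of degree at most $d$, that has $N(n-2,d)$ layers.

(b) For $m\ge1$, there is such a problem in $m+3$ variables, with $X$ defined by linear constraints and $m$ three-dimensional second-order cone constraints, that has $m$ layers.

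**Proof:** (a) Consider the nonzero integer vectors $\nu=(\nu_0,\ldots,\nu_{n-3})$ with $0\le\nu_i\le d-1$ and $|\nu|\le d$. There are $L=N(n-2,d)$ of them. The numbers $\theta(\nu)=\sum_i\nu_id^{-i-1}$ lie in $(0,1)$ and are distinct, since they have distinct finite expansions in base $d$. List the vectors as $\nu^0,\ldots,\nu^{L-1}$ in increasing order of $\theta$.

Use nonnegative variables $\rho,v,u_0,\ldots,u_{n-3}$, with $t=u_0$. Define $X$ by

$$u_{i+1}^d\le\rho^{d-1}u_i\quad(0\le i<n-3),\qquad v\le L,$$

$$v\le j+\Big(\rho^{\,d-|\nu^j|}\prod_iu_i^{\nu^j_i}\Big)^{1/d}\quad(0\le j<L).$$

This set is closed and convex. Each constraint in the last group says that either $v\le j$ or $(v-j)^d$ is at most a monomial of degree $d$, so the degree requirement is met.

Given $\rho$ and $t$, the largest possible $u_i$ are $G_{d^{-i}}$, and they are attained simultaneously. Hence the projection of $X$ on $(\rho,t,v)$ is $U$, with $\theta_j=\theta(\nu^j)$. Since $u_i\le\max\{\rho,t\}$, projection changes norms by bounded factors, and so preserves the exponents. Now apply Lemma 5.1.

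(b) Use nonnegative variables $\rho,v,u_0,\ldots,u_m$, with $t=u_0$. Impose $u_{i+1}^2\le\rho u_i$ for $0\le i<m$, together with $v\le m$ and $v\le j+u_{m-j}$ for $0\le j<m$. The same argument applies with $\theta_j=2^{j-m}$. **Q.E.D.**

Thus, for fixed $d\ge2$, the largest possible number of layers is asymptotic to $n^d/d!$. We have not determined its exact value between $N(n-2,d)$ and $N(n,d)$. In example (b), Prop. 4.2 gives the bound $n_0=m+2$, so the hyperbolic term is also sharp up to two variables.

### Convex Hulls of Mixed-Binary Sets

Let $T_m$ be the set $T$ with $L=2^m$ and $\theta_j=(2j+1)/2^{m+1}$, and let $X_m\subset\Re^3$ be its convex hull.

**Proposition 5.2: (An Exponential Lower Bound in Dimension Three)** The set $T_m$ is the projection of a set defined by $m$ binary variables, $O(m)$ linear constraints, and $2m+1$ three-dimensional second-order cone constraints. Every representation of $X_m$ has size at least $2^m$. In particular:

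(a) For each finite family of closed convex semialgebraic sets, there is a constant $c>0$, independent of $m$, with the following property. If $X_m$ is an affine image of the intersection of a polyhedron with $k$ affine preimages of members of the family, then $k\ge c\,2^m$.

(b) If $X_m$ is an affine image of the intersection of a polyhedron with the solution set of a linear matrix inequality of order $k$, then both the number of variables and $k(k+1)/2$ are at least $2^m$.

**Proof:** Take $b_1,\ldots,b_m\in\{0,1\}$ and nonnegative continuous variables satisfying

$$t\le\rho,\qquad u_0^2\le\rho t,\qquad v\le u_m,\qquad v\le1+\sum_{i=1}^m2^{i-1}b_i,$$

$$u_i^2\le u_{i-1}c_i,\qquad c_i\le\rho,\qquad c_i\le t+s_i,\qquad s_i^2\le(1-b_i)\sigma_i\qquad(1\le i\le m).$$

(The last constraint is a device for unbounded disjunctions used in [LVZ22].) The largest possible $c_i$ is $t$ if $b_i=1$, and is $\rho$ if $b_i=0$. So the largest possible $u_m$ is $G_{\theta_j}$, where $j=\sum_i2^{i-1}b_i$. The projection on $(\rho,t,v)$ is therefore $T_m$.

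The closed convex pieces of $T_m$ all have the recession cone $\{0\le t\le\rho,\ v=0\}$, so $X_m$ is closed [Roc70, Cor. 9.8.1]. It is semialgebraic, and $T_m\subset X_m\subset U$. Lemma 5.1 and Prop. 4.2 now give the bound on the size.

In (a), each member of the family contributes a bounded amount to the size, and the polyhedron contributes nothing. In (b), take $K$ to be the positive semidefinite cone, and note that $n_0$ is at most each of the two stated quantities. **Q.E.D.**

For second-order cones, the lower bound is tight up to a factor $O(m)$. The disjunctive formulation of the convex hull [CeS99], with $m+1$ cones for each piece, uses $(m+1)2^m$ cones.

The example also shows that convexity of $C$ cannot be dropped from Definition 4.1. By Carathéodory's theorem, $X_m$ is a projection of four copies of the above system, with $b_i^2=b_i$, joined by a convex combination with variable coefficients. This nonconvex description has only $O(m)$ quadratic constraints, each in a bounded number of variables, and yet the gap has $2^m$ layers.

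## 6. REFERENCES

[AKW18] Averkov, G., Kaibel, V., and Weltge, S., 2018. "Maximum Semidefinite and Linear Extension Complexity of Families of Polytopes," Math. Programming, Vol. 167; arXiv:1605.08538.

[BCR98] Bochnak, J., Coste, M., and Roy, M.-F., 1998. Real Algebraic Geometry, Springer, Berlin.

[BOT04] Bertsekas, D. P., Ozdaglar, A. E., and Tseng, P., 2004. "Enhanced Fritz John Conditions for Convex Programming," Report LIDS 2631, M.I.T.

[BoW81] Borwein, J. M., and Wolkowicz, H., 1981. "Regularizing the Abstract Convex Program," J. Math. Anal. Appl., Vol. 83, pp. 495-530.

[CeS99] Ceria, S., and Soares, J., 1999. "Convex Programming for Disjunctive Convex Optimization," Math. Programming, Vol. 86, pp. 595-614.

[FaS18] Fawzi, H., and Safey El Din, M., 2018. "A Lower Bound on the Positive Semidefinite Rank of Convex Bodies," SIAM J. Appl. Algebra Geom., Vol. 2; arXiv:1705.06996.

[Gar59] Gårding, L., 1959. "An Inequality for Hyperbolic Polynomials," J. Math. Mech., Vol. 8, pp. 957-965.

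[GPT13] Gouveia, J., Parrilo, P. A., and Thomas, R. R., 2013. "Lifts of Convex Sets and Cone Factorizations," Math. Oper. Res., Vol. 38; arXiv:1111.3164.

[LRS15] Lee, J. R., Raghavendra, P., and Steurer, D., 2015. "Lower Bounds on the Size of Semidefinite Programming Relaxations," Proc. 47th ACM Symposium on Theory of Computing.

[LRS24] Lourenço, B. F., Roshchina, V., and Saunderson, J., 2024. "Hyperbolicity Cones Are Amenable," Math. Programming, Vol. 204; numbering as in arXiv:2102.06359.

[LVZ22] Lubin, M., Vielma, J. P., and Zadik, I., 2022. "Mixed-Integer Convex Representability," Math. Oper. Res., Vol. 47.

[Roc70] Rockafellar, R. T., 1970. Convex Analysis, Princeton Univ. Press, Princeton, N. J.

[RoW98] Rockafellar, R. T., and Wets, R. J.-B., 1998. Variational Analysis, Springer, Berlin.

[SaC23] Saunderson, J., and Chandrasekaran, V., 2023. "Terracini Convexity," Math. Programming, Vol. 198; arXiv:2010.00805.

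[Sau20] Saunderson, J., 2020. "Limitations on the Expressive Power of Convex Cones without Long Chains of Faces," SIAM J. Optim., Vol. 30; arXiv:1902.06401.

[TLM19] Tsuchiya, T., Lourenço, B. F., Muramatsu, M., and Okuno, T., 2019. "A Limiting Analysis on Regularization of Singular SDP and its Implication to Infeasible Interior-Point Algorithms," arXiv:1912.09696.

[TLM23] Tsuchiya, T., Lourenço, B. F., Muramatsu, M., and Okuno, T., 2023. "Closing Duality Gaps of SDPs through Perturbation," arXiv:2304.04433.
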